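\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\dn}{{\downarrow}}

\begin{document}

\title{\textbf{Faithful Set Representations of Information Algebras:\\ Existence, Finite Universes and Undecidability}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A representation of an information algebra by sets is faithful if joins of domains become common refinements of partitions and conditional independence in the algebra becomes conditional independence of partitions. Let the domains form a modular lattice without an eight-element Boolean sublattice. It is shown that a faithful representation then exists exactly if the independence relation satisfies weak union, and that these are the only lattices over which every commutative algebra has one. Over a finite lattice of this kind, a finite commutative algebra has a faithful representation on a finite universe if and only if it has a finite probability model with rational probabilities. If the lattice is distributive, such a model always exists. If it is not, then Hilbert's tenth problem over $\mathbb{Q}$ reduces to the question whether a finite commutative Boolean information algebra has a faithful, complement-preserving representation on a finite universe. By the recent negative solution of that problem, the question is undecidable. For a lattice with ten elements, undecidability is derived from Matiyasevich's theorem alone.
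\end{abstract}

\tableofcontents

\section{Introduction and Overview}

Information algebras describe pieces of information which can be combined and from which parts relating to questions, or domains, can be extracted. Their standard models are set algebras. There a piece of information is a set of possible worlds, a domain $x$ is a partition $P_x$ of the worlds, and the combined question $x\vee y$ is the common refinement $P_x\vee P_y$. In \cite{kohlas18} Kohlas proposed to explain the abstract conditional independence relation of \cite{kohlas17} by embedding each information algebra into a set algebra, with a finite universe if the algebra is finite. His embeddings respect combination and extraction. However, the identity $P_{x\vee y}=P_x\vee P_y$, stated in Section 5.1 of that paper, does not hold for them in general. This does not affect the equivalence of axiom systems established there. But it reopens the main question: when is conditional independence in an information algebra the conditional independence of a join-semilattice of partitions, and when do finitely many worlds suffice?

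In Section \ref{sec:basic} we repair the embedding theorem and find that the induced independence relation does depend on the embedding. A representation which induces the full relation of the algebra is called \textit{faithful}. Section \ref{sec:faithful} treats existence. Call a lattice \textit{cube-free} if it has no Boolean sublattice with eight elements. Over a modular cube-free lattice, an algebra has a faithful representation if and only if its independence relation satisfies weak union (Theorem \ref{th:faithful}). These are exactly the lattices over which all commutative algebras have one (Theorem \ref{th:comm}). We also determine the lattices over which all algebras have one (Theorem \ref{th:all}).

The main results concern finite commutative algebras over a finite modular cube-free lattice $D$. Each of them has a faithful representation, so the only issue is whether the universe can be finite. In Section \ref{sec:finite} we show that this is a question about probability. A finite universe exists if and only if the independences of the algebra can be realized as stochastic independences on a finite space with \textit{rational} probabilities (Theorem \ref{th:prob}). For distributive $D$ this is always possible (Theorem \ref{th:distr}). For every other such $D$, including the five-element lattice $M_3$, Hilbert's tenth problem over $\mathbb{Q}$ reduces to the question for Boolean algebras and complement-preserving representations (Section \ref{sec:undec}, Theorem \ref{th:h10q}). That problem has been shown undecidable in the recent preprints \cite{openai26,bb26}. For one lattice with ten elements we prove undecidability independently of them (Theorem \ref{th:ten}).

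The closest earlier results come from algebraic logic. Commutative Boolean information algebras over the subsets of $n$ variables are essentially diagonal-free cylindric algebras. For $n=2$ they are representable, on a finite universe if they are finite \cite{hmt85}. For $n\geq3$, representability of finite algebras on arbitrary universes is undecidable \cite{hhk02}. Finite models of complete three-variable theories obey no computable size bound \cite{grohe02}. These negative results involve three independent variables, hence a cube. In the undecidability theorems for implications between independence statements \cite{herrmann95,li22} the variables are part of the input. In our theorems the lattice is fixed and cube-free, and every instance is representable. The representation theory of \cite{ks20} does not require the partitions to be closed under common refinement. As for the bare lattices, commuting partitions force modularity \cite{jonsson53}, and modular cube-free lattices are known to embed into subspace lattices \cite{hpr94}. Sources of individual techniques are named where these are used.

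\section{Information Algebras and Set Representations} \label{sec:basic}

\subsection{Information Algebras}

We use the framework of \cite{kohlas18}. Let $(D;\leq)$ be a join-semilattice. An \textit{information algebra} over $D$ is a commutative idempotent semigroup $\Psi$ with unit $1$ and null element $0\neq1$, together with maps $\epsilon_x:\Psi\to\Psi$ for $x\in D$, such that
\begin{description}
\item[E1] $\epsilon_x(0)=0$,
\item[E2] $\psi\cdot\epsilon_x(\psi)=\psi$,
\item[E3] $\epsilon_x(\epsilon_x(\phi)\cdot\psi)=\epsilon_x(\phi)\cdot\epsilon_x(\psi)$,
\item[E4] each $\psi$ is fixed by some $\epsilon_x$,
\item[E5] an element fixed by $\epsilon_x$ is fixed by $\epsilon_y$ for all $y\geq x$.
\end{description}
As in \cite{kohlas18}, different domains are assumed to have different extraction maps. We write $\phi\leq\psi$ if $\phi\cdot\psi=\psi$. The maps $\epsilon_x$ are monotone, and $\epsilon_x\epsilon_y=\epsilon_y\epsilon_x=\epsilon_x$ for $x\leq y$. The algebra is \textit{Boolean} if $(\Psi;\leq)$ is a Boolean lattice. Its conditional independence relation is
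\[
x\bot_\Psi y\vert z \quad\text{iff}\quad \epsilon_{x\vee z}\epsilon_{y\vee z}=\epsilon_{y\vee z}\epsilon_{x\vee z}=\epsilon_z .
\]
By Lemma \ref{le:weak} below, this is the relation denoted by $\bot_\Psi$ in \cite[Section 7.2]{kohlas18}. The algebra is \textit{commutative} if $D$ is a lattice and $\epsilon_x\epsilon_y=\epsilon_{x\wedge y}$ for all $x,y$. In that case
\begin{equation} \label{eq:latt}
x\bot_\Psi y\vert z \quad\text{iff}\quad (x\vee z)\wedge(y\vee z)=z .
\end{equation}

\subsection{Partition Systems}

A \textit{partition system} over $D$ is a nonempty set $W$ with equivalence relations $\equiv_x$, $x\in D$, such that $x\leq y$ implies ${\equiv_y}\subseteq{\equiv_x}$. The classes $[w]_x$ are the \textit{$x$-blocks}, and they form the partition $P_x$. The union of the $x$-blocks meeting a set $S$ is denoted by $\sigma_x(S)$. The system is \textit{exact} if ${\equiv_{x\vee y}}={\equiv_x}\cap{\equiv_y}$, that is $P_{x\vee y}=P_x\vee P_y$, for all $x,y$. Over a lattice, it is \textit{commutative} if ${\equiv_x}\circ{\equiv_y}={\equiv_{x\wedge y}}$ for all $x,y$.

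Write $x\bot_W y\vert z$ if for all $u\equiv_z v$ there is a $t$ with $u\equiv_{x\vee z}t\equiv_{y\vee z}v$. This relation is symmetric in $x$ and $y$, and it persists if $x$ or $y$ is made smaller. In an exact system it is the conditional independence $P_x\bot P_y\vert P_z$ of partitions. It then also satisfies the separoid axiom of \textit{weak union} \cite{dawid01}:
\begin{description}
\item[C5] $x\bot y\vert z$ and $w\leq y$ imply $x\bot y\vert z\vee w$.
\end{description}
Indeed, if $u\equiv_{z\vee w}v$, then the point $t$ satisfies $t\equiv_w v\equiv_w u$, and exactness gives $t\equiv_{x\vee z\vee w}u$.

\begin{definition}
\textit{Representations:} A weak representation of $\Psi$ in a partition system $W$ is an injective map $f:\Psi\to2^W$ with
\[
f(1)=W,\quad f(0)=\emptyset,\quad f(\phi\cdot\psi)=f(\phi)\cap f(\psi),\quad f(\epsilon_x(\psi))=\sigma_x(f(\psi)).
\]
It is a set representation if $W$ is exact. A set representation is faithful if $\bot_W=\bot_\Psi$. A representation of a Boolean algebra is called Boolean if it preserves complements.
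\end{definition}

Since $f$ is injective, $\bot_W\subseteq\bot_\Psi$ always holds. By (\ref{eq:latt}), a set representation of a commutative algebra is faithful if and only if $W$ is commutative. It is then an embedding into a commutative set algebra in the sense of \cite{kohlas18}, where the $P_x$ form a sublattice of commuting partitions. The following lemma records what the construction of that paper gives.

\begin{lemma} \label{le:weak}
Every information algebra has a weak representation in a system $W$ with $\bot_W=\bot_\Psi$. If $\Psi$ is finite, $W$ can be taken finite, with one-point blocks for the greatest domain. If $\Psi$ is finite and Boolean, $f$ can moreover be taken onto $2^W$.
\end{lemma}

\begin{proof}
Let $W=\Psi\setminus\{0\}$, let $\alpha\equiv_x\beta$ mean $\epsilon_x(\alpha)=\epsilon_x(\beta)$, and put $f(\psi)=\{\alpha\in W:\psi\leq\alpha\}$. If $\epsilon_x(\psi)\leq\alpha$, then by E3 the element $\epsilon_x(\alpha)\cdot\psi$ lies in $f(\psi)\cap[\alpha]_x$. The other requirements of a weak representation are immediate. Suppose $x\bot_\Psi y\vert z$ with $z\leq x,y$, and $\alpha\equiv_z\beta$. For $\gamma=\epsilon_x(\alpha)\cdot\epsilon_y(\beta)$ we get $\epsilon_x(\gamma)=\epsilon_x(\alpha)\cdot\epsilon_z(\beta)=\epsilon_x(\alpha)\neq0$, and likewise $\epsilon_y(\gamma)=\epsilon_y(\beta)$. So $x\bot_Wy\vert z$.

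In the finite Boolean case restrict $W$ to its maximal elements, the atoms. Then $f$ is a weak representation onto $2^W$ \cite[Section 6.3.2]{kohlas18}. Applying the operators to singletons shows $\bot_W=\bot_\Psi$.
\end{proof}

Conversely, let $W$ be a system with pairwise different relations $\equiv_x$. The sets which are unions of $x$-blocks for some $x$ form a Boolean information algebra $\Psi(W)$. Applying the operators to blocks shows $\bot_{\Psi(W)}=\bot_W$.

A basic example is $\{0,1\}^D$, where two points are $x$-equivalent if they agree on $\dn x=\{d:d\leq x\}$. Over any lattice this system is commutative and has pairwise different relations. If $x$ and $y$ are incomparable, two points differing only at $x\vee y$ show that it is not exact. For finite $D$ it is the system of atoms of its own algebra. So the systems of Lemma \ref{le:weak} need not be exact.

\subsection{Set Representations and Non-Uniqueness}

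A \textit{block map} $\pi:U\to W$ between partition systems is a surjection with $\pi([u]_x)=[\pi(u)]_x$ for all $u$ and $x$. For a surjection this is equivalent to $\pi^{-1}\sigma_x=\sigma_x\pi^{-1}$. So a block map turns a weak representation $f$ in $W$ into the weak representation $\pi^{-1}f$ in $U$, which is Boolean if $f$ is. If $\Psi=2^W$ is finite, every Boolean weak representation is of the form $\pi^{-1}$ for a block map $\pi$, because the images of the singletons partition the universe.

Exactness alone can always be achieved, by the unravelling construction of modal logic.

\begin{theorem} \label{th:tree}
Every information algebra has a set representation in a system $U$ in which $x\bot_Uy\vert z$ holds only if $x\leq z$ or $y\leq z$.
\end{theorem}

\begin{proof}
Take $W$ from Lemma \ref{le:weak}. Let $U$ consist of the sequences $(w_0,x_1,w_1,\ldots,x_n,w_n)$, $n\geq0$, with $w_{i-1}\equiv_{x_i}w_i$. Join each sequence to its prolongation by $(x,w)$ with an edge labelled $x$. This gives a forest. Put $u\equiv_xv$ if $u$ and $v$ lie in one tree and all labels on the path between them are at least $x$. This system is exact, and taking the last entry is a block map onto $W$. Suppose $x\bot_Uy\vert z$. Take an edge $uv$ labelled $z$, and $t$ with $u\equiv_{x\vee z}t\equiv_{y\vee z}v$. The edge lies on the path from $u$ to $t$ or on the path from $t$ to $v$. Hence $x\leq z$ or $y\leq z$.
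\end{proof}

The independence relation induced by a set representation is therefore not unique. For instance, the algebra of all subsets of $\{0,1\}^2$ has a second set representation in which the two coordinates are not independent.

\section{Faithful Representations} \label{sec:faithful}

From now on $D$ is a lattice. We use standard facts on modular lattices, for which we refer to \cite{graetzer78}. In particular, if $D$ is modular and $z=x\wedge y$, then $(p,q)\mapsto p\vee q$ embeds $[z,x]\times[z,y]$ as a sublattice into $D$. So a modular cube-free lattice has the following property, as well as its dual:
\begin{equation} \label{eq:star}
\text{if } x\wedge y<y, \text{ then the interval } [x\wedge y,x] \text{ is a chain.}
\end{equation}

\subsection{Modular Cube-Free Lattices}

We build the universe point by point with the help of a lattice-valued distance, a method going back to \cite{jonsson53}. Adjoin a new greatest element $\infty$ to $D$. A \textit{network} over a system $W$ is a set $N$ with a map $\pi:N\to W$ and a symmetric map $\delta:N\times N\to D\cup\{\infty\}$, such that $\delta(u,v)=\infty$ exactly for $u=v$, and
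\[
\delta(u,v)\wedge\delta(v,s)\leq\delta(u,s), \qquad \pi(u)\equiv_{\delta(u,v)}\pi(v)\ \text{ for } u\neq v .
\]
With $u\equiv_xv$ defined by $x\leq\delta(u,v)$, a network is an exact system.

\begin{lemma} \label{le:step}
Let $D$ be modular and cube-free, and let $\bot_W$ satisfy C5. Suppose $x\bot_Wy\vert z$ with $z=x\wedge y$, and $u\equiv_zv$ in a finite network $N$. Then some finite extension of $N$ contains a point $t$ with $u\equiv_xt\equiv_yv$.
\end{lemma}

\begin{proof}
We may assume $z<x$ and $z<y$, since otherwise $v$ or $u$ will do. For $s\in N$ put
\[
p_s=x\wedge\delta(u,s),\qquad q_s=y\wedge\delta(v,s).
\]
From $z\leq\delta(u,v)$ we get $p_s\wedge z=q_s\wedge z$.

1.) Assume first that no $s$ satisfies both $p_s>z$ and $q_s>z$. We claim that $p_s$ and $q_s$ are comparable. Let $r=p_s\wedge z$. If $r=z$, one of them equals $z$ and the other is at least $z$. Let $r<z$. If $q_s=r$, then $q_s\leq p_s$. If $q_s>r$, note that $(p_s\vee z)\wedge q_s=r$, because $x\wedge q_s=z\wedge q_s$. By (\ref{eq:star}), $p_s$ and $z$ are comparable. As $r<z$, this gives $p_s=r\leq q_s$.

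Now add a point $t$, with $\pi(u)\equiv_x\pi(t)\equiv_y\pi(v)$ and $\delta(t,s)=\max(p_s,q_s)$. The points $\pi(t)$ and $\pi(s)$ are equivalent both for $p_s$ and for $q_s$. For $s,s'\in N$ we have $p_s\wedge\delta(s,s')\leq p_{s'}$ and $p_s\wedge p_{s'}\leq\delta(s,s')$, and the same holds for $q$. Further,
\[
p_s\wedge q_{s'}\leq\delta(s,u)\wedge z\wedge\delta(v,s')\leq\delta(s,s').
\]
So we have obtained a network, and $\delta(t,u)\geq x$, $\delta(t,v)\geq y$.

2.) In the general case consider the points $s\equiv_zu$. By (\ref{eq:star}), their values $p_s$ together with $z$ form a chain $z=x_0<\cdots<x_k=x$. In the same way the values $q_s$ give a chain $z=y_0<\cdots<y_l=y$. Say that $s$ \textit{reaches} $(i,j)$ if $p_s\geq x_i$ and $q_s\geq y_j$. The pairs $(i,0)$ are reached by $u$ and the pairs $(0,j)$ by $v$. We need a point reaching $(k,l)$.

Let $(i,j)$ be a minimal pair which is not reached. Let $u'$ reach $(i,j-1)$ and $v'$ reach $(i-1,j)$. Put
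\[
x'=x_i\vee y_{j-1},\qquad y'=x_{i-1}\vee y_j,\qquad z'=x'\wedge y'=x_{i-1}\vee y_{j-1}.
\]
Then $u'\equiv_{z'}v'$ by exactness. From $x_i\bot_Wy_j\vert z$, two applications of C5 give $x'\bot_Wy'\vert z'$.

Suppose that $x'\wedge\delta(u',s)>z'$ for some $s$. Then $s\equiv_zu$. By modularity and $u'\equiv_{x_i}u$,
\[
x'\wedge\delta(u',s)=z'\vee(x_i\wedge\delta(u',s))=z'\vee(x_i\wedge p_s).
\]
Hence $p_s\not\leq x_{i-1}$, that is, $p_s\geq x_i$. Likewise $y'\wedge\delta(v',s)>z'$ implies $q_s\geq y_j$. As $(i,j)$ is not reached, no $s$ has both properties. So part 1.) applies to $u',v',x',y',z'$ and adds a point $t$ reaching $(i,j)$. All new values of $\delta$ between different points are at most $x_i\vee y_j$, so that $p_t=x_i$ and $q_t=y_j$. The two chains are therefore unchanged, and finitely many repetitions finish the proof.
\end{proof}

\begin{theorem} \label{th:faithful}
An information algebra $\Psi$ over a modular cube-free lattice has a faithful set representation if and only if $\bot_\Psi$ satisfies C5. If $\Psi$ is finite and Boolean, the representation can be chosen Boolean.
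\end{theorem}

\begin{proof}
We have seen that C5 is necessary. For the converse take $W$ and $f$ from Lemma \ref{le:weak}. If $x\bot_Wy\vert z$ with $z\leq x,y$, then $x\wedge y\bot_Wx\wedge y\vert z$. So $\epsilon_{x\wedge y}=\epsilon_z$, and hence $z=x\wedge y$. Lemma \ref{le:step} thus covers all independences.

Faithful (Boolean) set representations are the models of a first-order theory with binary predicates $\equiv_x$ and unary predicates $F_\psi$ for the images of the elements of $\Psi$. The axioms which are not universal are
\begin{enumerate}
\item[(a)] $F_{\epsilon_x(\psi)}\subseteq\sigma_x(F_\psi)$,
\item[(b)] ${\equiv_z}\subseteq{\equiv_x}\circ{\equiv_y}$, for $x\bot_\Psi y\vert z$ and $z\leq x,y$,
\item[(c)] $F_\phi\neq F_\psi$, for $\phi\neq\psi$.
\end{enumerate}
The universal axioms hold in every disjoint union of networks over $W$, with $F_\psi=\pi^{-1}(f(\psi))$.

A missing witness for (a) at a point $u$ of a finite network is supplied by a new point $t$ with $\pi(t)\in f(\psi)\cap[\pi(u)]_x$ and $\delta(t,s)=x\wedge\delta(u,s)$. A missing witness for (b) is supplied by Lemma \ref{le:step}. So, given finitely many axioms (a) and (b), any one-point network starts an increasing sequence of finite networks whose union satisfies them. Finitely many axioms (c) are satisfied by a disjoint union of such networks, started over points in which $f(\phi)$ and $f(\psi)$ differ. By compactness the theory has a model.
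\end{proof}

\subsection{Commutative Algebras} \label{subsec:comm}

Counterexamples are carried from a sublattice to the whole lattice as follows. Let $K$ be a finite sublattice of $D$ with least element $o$. Let $\rho(x)$ be the join of $o$ and all elements of $K\cap\dn x$. The map $\rho:D\to K$ preserves meets and is the identity on $K$. Let $V$ be a finite commutative system over $K$ whose greatest domain has one-point blocks. Put
\[
\widehat V=V\times\{0,1\}^D,\qquad (v,g)\equiv_x(v',g')\ \text{ iff }\ v\equiv_{\rho(x)}v' \text{ and } g\equiv_xg'.
\]
Then $\Psi(\widehat V)$ is a commutative Boolean algebra over $D$, finite if $D$ is finite. Restrict a faithful set representation of it to the sets $S\times\{0,1\}^D$ and to the domains in $K$. The result is an embedding of $2^V$, with its operators, into the subsets of an exact commutative system over $K$.

\begin{theorem} \label{th:comm}
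Every commutative information algebra over a lattice $D$ has a faithful set representation if and only if $D$ is modular and cube-free.
\end{theorem}

\begin{proof}
If $D$ is modular and $w\leq y$, then $(x\vee z\vee w)\wedge(y\vee z)=w\vee((x\vee z)\wedge(y\vee z))$. So the relation (\ref{eq:latt}) satisfies C5, and Theorem \ref{th:faithful} gives sufficiency. If $D$ is not modular, there are elements with $x\wedge y=z<w<y\leq x\vee w$. They violate C5, so $\Psi(\{0,1\}^D)$ has no faithful representation.

Now let $K\subseteq D$ be a cube with atoms $a,b,c$. We use a Latin square, as was done for cylindric algebras in \cite{monk74}. Let $V$ be the set of triples (row, column, entry) of
\[
\begin{pmatrix}1&3&5&2&4\\4&2&1&3&5\\2&5&3&4&1\\3&1&4&5&2\\5&4&2&1&3\end{pmatrix}.
\]
It contains $(3,3,3)$ and the cyclic shifts of $(1,2,3)$ and $(2,1,4)$, but not $(4,4,4)$. Let $a\vee b$, $b\vee c$ and $c\vee a$ partition $V$ by the first, second and third coordinate respectively. Let the domains below them have a single block, and the greatest domain one-point blocks. This system is commutative.

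Suppose $f$ embeds $2^V$ in an exact commutative system over $K$. Within one $o$-block, any $a$-block $A$, $b$-block $B$ and $c$-block $C$ have a common point. Give $AB$ the colour $i$ if the $(a\vee b)$-block $A\cap B$ lies in the image of the set of triples with first coordinate $i$. Colour $BC$ and $CA$ by the second and third coordinate in the same way. Some pairs may have no colour. But $f$ preserves intersections. So if two sides of a triangle $ABC$ are coloured, then so is the third, and the three colours form a triple of $V$.

A point of $f(\{(3,3,3)\})$ gives a triangle $ABC$ with colours $(3,3,3)$. As $f$ commutes with the operators, there are blocks $A',B',C'$ such that $ABC'$, $A'BC$ and $AB'C$ have colours $(3,1,2)$, $(2,3,1)$ and $(1,2,3)$. Then $A'BC'$, $AB'C'$ and $A'B'C$ must have colours $(2,1,4)$, $(1,4,2)$ and $(4,2,1)$. So $A'B'C'$ has colours $(4,4,4)$, a contradiction. Hence $\Psi(\widehat V)$ has no faithful representation.
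\end{proof}

\subsection{General Algebras}

Without commutativity the class of lattices is much smaller.

\begin{theorem} \label{th:all}
Every information algebra over a lattice $D$ has a faithful set representation if and only if any two incomparable elements of $D$ both cover their meet.
\end{theorem}

\begin{proof}
Such a lattice contains neither a pentagon nor a cube. To verify C5 for $\bot_\Psi$ we may assume $z\leq x,y$, and then $z=x\wedge y$. If $z=x$ or $z=y$, the conclusion is trivial. Otherwise $z\vee w$ equals $z$ or $y$, and again the conclusion holds. So Theorem \ref{th:faithful} applies.

Conversely, by Theorem \ref{th:comm} we may assume that $D$ is modular. Let $x,y$ be incomparable and $z=x\wedge y<w<y$. Then $x\vee w$ and $y$ are incomparable. On $\{1,2,3\}$, let a domain $d$ separate $3$ from the other points if $d\geq x\vee w$, and separate $1$ from the other points if $d\geq y$. The domains $x$, $z$ and $w$ have a single block. So $x\bot y\vert z$ holds and $x\bot y\vert w$ fails. The same is true in the product with $\{0,1\}^D$, whose algebra therefore violates C5.
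\end{proof}

\section{Finite Universes and Probability} \label{sec:finite}

From now on $D$ is finite, and $x\prec y$ means that $y$ covers $x$. Recall from the proof of the Jordan--H\"older theorem that any two maximal chains in an interval of a finite modular lattice are connected by steps which exchange one element at a time.

\subsection{Probability Models}

\begin{definition}
\textit{Probability Models:} A probability system over $D$ is a finite partition system $\Omega$ with a strictly positive probability $p$ such that
\begin{equation} \label{eq:indep}
p(B\cap C)\,p(Z)=p(B)\,p(C)
\end{equation}
whenever an $x$-block $B$ and a $y$-block $C$ lie in the same $(x\wedge y)$-block $Z$. It is rational if $p$ takes rational values. A probability model of a commutative algebra is a weak representation in a probability system.
\end{definition}

A probability system is commutative, but it need not be exact. Condition (\ref{eq:indep}) is known as orthogonality of partitions in the design of experiments \cite{bailey96}.

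\begin{lemma} \label{le:measure}
Every finite exact commutative system $U$ over a finite modular lattice carries a probability which makes it a rational probability system.
\end{lemma}

\begin{proof}
For $x\prec y$ let $n_u(x,y)$ be the number of $y$-blocks in $[u]_x$. For arbitrary $x,y$, intersection with $[u]_x$ is a bijection from the $y$-blocks in $[u]_{x\wedge y}$ to the $(x\vee y)$-blocks in $[u]_x$. So $n_u$ has the same value on transposed covering pairs. For $x\leq y$ let $I_u(x,y)$ be the product of the numbers $n_u$ along a maximal chain from $x$ to $y$. It follows that this product does not depend on the chain, and that
\begin{equation} \label{eq:transp}
I_u(x\wedge y,y)=I_u(x,x\vee y)\quad\text{for all } x,y .
\end{equation}
Let $d_0$ be the least domain and $b$ the number of its blocks. Choose a $d_0$-block uniformly, then uniformly chosen sub-blocks along a maximal chain, and finally a uniformly chosen point of the last block. The resulting probability $p$ does not depend on the chain. A chain through $x$ shows $p([u]_x)=1/(b\,I_u(d_0,x))$. In (\ref{eq:indep}) choose $u\in B\cap C$. Then $B\cap C=[u]_{x\vee y}$, and the equation follows from (\ref{eq:transp}).
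\end{proof}

We are going to prove a converse for modular cube-free lattices, first for height two.

\subsection{Nets}

An \textit{$n$-net of order $N$} is a set of $N^2$ cells with $n$ partitions, called classes, into $N$ lines each, such that lines of different classes share exactly one cell. For $n=3$ this is a Latin square, and the next lemma is then close to Hilton's theorem on outline Latin squares \cite{hilton80}. The proof adapts Wilson's idea of lowering the index of a design by linear algebra \cite{wilson74}.

\begin{lemma} \label{le:net}
Let $p$ be a strictly positive rational probability on a finite set $Z$, and let $Q_1,\ldots,Q_n$, $n\geq2$, be pairwise independent partitions of $Z$. Then there are an $n$-net and a map from its cells to $Z$ with the following properties.
\begin{enumerate}
\item The uniform distribution on all cells is carried to $p$.
\item The uniform distribution on any line of class $i$ is carried to $p(\cdot\vert B)$ for some $B\in Q_i$.
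\end{enumerate}
The order of the net can be made divisible by any given positive integer.
\end{lemma}

\begin{proof}
Let $m$ be a common multiple of the given integer and of the denominators of $p$. For each $i$ split $\{1,\ldots,m\}$ into parts of sizes $m\,p(B)$, $B\in Q_i$. Draw $\zeta\in Z$ according to $p$. Then draw $X_1,\ldots,X_n$ independently, with $X_i$ uniform in the part belonging to the $Q_i$-block of $\zeta$. The $X_i$ are uniform and pairwise independent. Given a value of $X_i$, the law of $\zeta$ is $p(\cdot\vert B)$ for the corresponding block $B$.

All probabilities are rational, so these variables can be realized on a finite set $S$ with the uniform distribution. Each value of each pair $(X_i,X_j)$ is then taken $\lambda=|S|/m^2$ times. Replacing $S$ by several copies of itself, we may assume that $\lambda>1$ and that all prime powers in the prime factorization of $\lambda$ are at least $\binom n2$. Let $R$ be the product of the finite fields of these orders. Choose elements $\theta_{ij}=\theta_{ji}$ of $R$, one for each pair $\{i,j\}$, with invertible differences. For $i<j$ choose a map $k_{ij}:S\to R$ which is bijective on each fibre of $(X_i,X_j)$, and put $k_{ji}=0$.

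The cells are the pairs $(s,g)$, where $s\in S$ and $g$ is a polynomial over $R$ of degree less than $2n-3$. Such a cell is mapped to $\zeta(s)$, which gives the first property. The lines of class $i$ are the fibres of
\[
Y_i(s,g)=\bigl(X_i(s),\ (g(\theta_{ij})+k_{ij}(s))_{j\neq i}\bigr).
\]
This map has $N=m\lambda^{n-1}$ possible values, and there are $m^2\lambda\cdot\lambda^{2n-3}=N^2$ cells. For $i<j$, the values of $Y_i$ and $Y_j$ determine $X_i(s)$, $X_j(s)$ and, by subtraction, $k_{ij}(s)$. So they determine $s$, then the values of $g$ at $2n-3$ points, and hence $g$. Thus $(Y_i,Y_j)$ is injective, therefore bijective, and we have a net. Finally, for fixed $s$ the second component of $Y_i$ is uniform on $R^{n-1}$, because $n-1\leq2n-3$. So the law of $s$ given $Y_i$ is its law given $X_i$. This gives the second property.
\end{proof}

\subsection{The Representation Theorem}

Finite modular cube-free lattices can be dismantled one element at a time \cite{kr74}. We need the following form of this fact.

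\begin{lemma} \label{le:add}
Let $D$ be finite, modular and cube-free, and let $D'\neq D$ be a sublattice containing a maximal chain of $D$. Then there are $z,e\in D'$ and $c\notin D'$ with $z\prec c\prec e$, such that $D'$ contains an atom of $[z,e]$ and the following holds.
\begin{enumerate}
\item $D'\cup\{c\}$ is a sublattice. An element of $D'$ below $c$ is at most $z$, and one above $c$ is at least $e$.
\item Let $U$ be an exact commutative system over $D'$. Let $\equiv_c$ be an equivalence relation on $U$ such that ${\equiv_c}\cap{\equiv_a}={\equiv_e}$ and ${\equiv_c}\circ{\equiv_a}={\equiv_z}$ for all atoms $a$ of $[z,e]$ lying in $D'$. Then $U$ is exact and commutative over $D'\cup\{c\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Connect a maximal chain in $D'$ by exchanges to one which is not contained in $D'$. The first exchange leaving $D'$ provides $z,e,c$ and an atom of $[z,e]$ in $D'$.

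1.) For $d\in D'$ put $a=e\wedge(z\vee d)=z\vee(e\wedge d)$. This element lies in $D'\cap[z,e]$, so it is not $c$. Suppose $d\not\leq z$. Since $[z,e]$ is not a chain, (\ref{eq:star}) gives $a\neq z$. Hence $c\vee d\geq c\vee a=e$, and $c\vee d=e\vee d\in D'$. Dually, if $d\not\geq e$, then $a\neq e$ and $c\wedge d=z\wedge d\in D'$. This proves the first item.

2.) The hypothesis gives ${\equiv_e}\subseteq{\equiv_c}\subseteq{\equiv_z}$, so by the first item we have a partition system. Let $d\in D'$ be incomparable with $c$. Then the element $a$ above is an atom of $[z,e]$. Two points equivalent for $c$ and $d$ are equivalent for $z\vee d$, hence for $a$, hence for $e$, and so for $e\vee d=c\vee d$. Further, ${\equiv_a}\subseteq{\equiv_{e\wedge d}}={\equiv_e}\circ{\equiv_d}$. Therefore
\[
{\equiv_{c\wedge d}}={\equiv_z}\circ{\equiv_d}={\equiv_c}\circ{\equiv_a}\circ{\equiv_d}\subseteq{\equiv_c}\circ{\equiv_e}\circ{\equiv_d}={\equiv_c}\circ{\equiv_d}.
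\]
The reverse inclusions are trivial.
\end{proof}

\begin{theorem} \label{th:prob}
Let $D$ be a finite modular cube-free lattice.
\begin{enumerate}
\item For every rational probability system $(\Omega,p)$ over $D$ there are a finite exact commutative system $U$ and a block map $\pi:U\to\Omega$ which carries the uniform distribution on each block $B$ to $p(\cdot\vert\pi(B))$.
\item A finite commutative information algebra over $D$ has a faithful set representation on a finite universe if and only if it has a rational probability model. For Boolean algebras the same holds with Boolean representations and Boolean models.
\end{enumerate}
\end{theorem}

\begin{proof}
The second item follows from the first and Lemma \ref{le:measure}. We prove the first.

\textit{The nets.} Consider an interval $[z,e]$ of height two and a $z$-block $\bar Z$ of $\Omega$. The atoms of $[z,e]$ partition the set of $e$-blocks in $\bar Z$, and by (\ref{eq:indep}) these partitions are pairwise independent under $p(\cdot\vert\bar Z)$. Add one-block partitions until there are $|D|$ of them, and apply Lemma \ref{le:net}. This gives a net whose cells are labelled by the $e$-blocks in $\bar Z$, with a class of $a$-lines for every atom $a$ of $[z,e]$. Replace each of these finitely many nets by the direct product of all of them, labelled through its own factor. The two properties of Lemma \ref{le:net} persist, and now all nets have the same order $N$. We also arrange that $N$ is a common denominator of all conditional probabilities in $\Omega$.

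\textit{The start.} Let $d_0\prec\cdots\prec d_h$ be a maximal chain and $U=\{1,\ldots,N\}^{h+2}$. Let $\equiv_{d_i}$ be agreement in the first $i+1$ coordinates. To define $\pi$, let the first coordinate select a $d_0$-block of $\Omega$, the second a $d_1$-block inside it, and so on, and let the last select a point of the $d_h$-block. At each stage distribute the $N$ values in proportion to the conditional probabilities. The following now holds for the chain $D'=\{d_0,\ldots,d_h\}$.
\begin{quote}
(I) $U$ is exact and commutative over $D'$. For $d\in D'$ of height $i$, each $d$-block has $N^{h+1-i}$ points, and $\pi$ carries its uniform distribution to $p(\cdot\vert B)$ for some $d$-block $B$ of $\Omega$.
\end{quote}

\textit{The extension.} We enlarge $D'$ to $D$ by repeated use of Lemma \ref{le:add}, keeping $U$, $\pi$ and (I). Suppose the added element $c$ is an atom of some interval of height two which already has an atom $a$ in $D'$. By the first item of the lemma, $c\wedge a=z$ and $c\vee a=e$, so this interval is the interval $[z,e]$ used in that step. Consequently, when an interval $[z,e]$ is used for the first time, exactly one of its atoms $a$ lies in $D'$. All its other atoms are added in steps which use $[z,e]$.

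At this first step consider a $z$-block $Z$ of $U$, and put $\bar Z=\pi(Z)$. It consists of $N$ $a$-blocks, each consisting of $N$ $e$-blocks. Label each $e$-block by its image under $\pi$. By (I), exactly $N\,p(A\vert\bar Z)$ of the $a$-blocks are mapped onto a given $a$-block $A\subseteq\bar Z$, and each of these contains exactly $N\,p(E\vert A)$ $e$-blocks with label $E$. The $a$-lines of the net for $[z,e]$ and $\bar Z$ have the same counts. So there is a bijection from the $e$-blocks in $Z$ to the cells of this net which preserves labels and takes $a$-blocks to $a$-lines. We fix such a bijection for each $Z$ once and for all.

Whenever an atom $c$ of $[z,e]$ is added, at this step or later, define the $c$-blocks of $U$ as the unions of the $e$-blocks on the $c$-lines. Lines of different classes meet in exactly one cell, so the second item of Lemma \ref{le:add} applies. A $c$-block consists of $N$ $e$-blocks of equal size, whose labels are distributed as $p(\cdot\vert C)$ for some $c$-block $C$ of $\Omega$. By (I) for $e$, its uniform distribution is carried to $\sum_Ep(E\vert C)\,p(\cdot\vert E)=p(\cdot\vert C)$. So (I) is preserved. Since $p$ is strictly positive, (I) for $D$ shows that the surjection $\pi$ is a block map.
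\end{proof}

The hypothesis on $D$ cannot be weakened. The counterexamples in the proof of Theorem \ref{th:comm} are probability systems under the uniform distribution.

The theorem also bears on the closing question of \cite{kohlas18} about non-idempotent algebras. The nonnegative functions on $\Omega$, with pointwise product and conditional expectations, form a valuation algebra. Under the hypotheses of the first item, $\phi\mapsto\phi\circ\pi$ embeds it into the algebra of nonnegative functions on $U$. There extraction is plain averaging over the blocks of a sublattice of commuting partitions.

\subsection{Distributive Lattices}

Let $M_3$ be the lattice of height two with least element $o$ and three atoms $a,b,c$. Call a set of triples in a product of three finite sets \textit{full} if all its projections to two coordinates are surjective. A nonempty full set is a commutative system over $M_3$. Here $o$ has a single block, the atoms partition by the three coordinates, and the greatest domain has one-point blocks.

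\begin{theorem} \label{th:distr}
Let $D$ be a finite lattice. Every finite commutative information algebra over $D$ has a faithful set representation on a finite universe if and only if $D$ is distributive and cube-free. In that case finite Boolean commutative algebras have Boolean representations of this kind.
\end{theorem}

\begin{proof}
Let $D$ be distributive and cube-free, so that each element has at most two lower covers. Take the finite commutative system $W$ of Lemma \ref{le:weak}. Run through $D$ from below, and choose for each $x$ an $x$-block $B_x$ uniformly among those contained in $\bigcap_{y\prec x}B_y$, where an empty intersection means $W$. This is possible, since for two lower covers $y,y'$ the blocks $B_y$ and $B_{y'}$ lie in $B_{y\wedge y'}$ and therefore meet. The last block is a point of $W$. This defines a strictly positive rational probability $p$.

Let $n_x(w)$ be the number of $x$-blocks in $\bigcap_{y\prec x}[w]_y$. The choices in a down-set of $D$ depend only on earlier choices in that down-set. Hence
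\[
p([w]_x\cap[w]_y)=\prod_{d\in\dn x\cup\dn y}n_d(w)^{-1}.
\]
As $\dn x\cap\dn y=\dn(x\wedge y)$, this gives (\ref{eq:indep}), and Theorem \ref{th:prob} applies.

For the converse, note that the counterexamples of Theorem \ref{th:comm} are finite. So it remains to treat a lattice containing $M_3$. Let $V$ consist of the triples $(\alpha,\beta,\gamma)\in\{1,2,3\}^3$ satisfying
\[
(\beta=1,\ \alpha\leq2)\Rightarrow\gamma=1,\qquad(\beta=2,\ \gamma=1)\Rightarrow\alpha=1 .
\]
This set is full. Suppose $f$ embeds $2^V$ in a finite exact commutative system over $M_3$. An $o$-block of this system is a Latin square whose rows, columns and symbols are its $a$-, $b$- and $c$-blocks. It meets $f(S)$ for every nonempty $S$, since $\sigma_o(S)=V$. Let $r_1$ and $r_2$ count its rows in $f(\alpha=1)$ and $f(\alpha\leq2)$, and let $s$ count its symbols in $f(\gamma=1)$. A column in $f(\beta=1)$ shows $r_2\leq s$. A column in $f(\beta=2)$ shows $s\leq r_1$. A row in $f(\alpha=2)$ shows $r_1<r_2$. This is impossible, so $\Psi(\widehat V)$ is a counterexample.
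\end{proof}

\section{Undecidability} \label{sec:undec}

For a fixed finite lattice $D$, let $\mathrm{Fin}(D)$ be the following problem: given a finite commutative Boolean information algebra over $D$, decide whether it has a faithful Boolean set representation on a finite universe.

\subsection{Patterns}

We encode polynomial equations by the support of three pairwise independent random variables. The plan is the one familiar from rational realizability of point configurations \cite{sturmfels87}, with different gadgets.

Let $A,B,C$ be disjoint finite sets of \textit{labels}, the three \textit{sorts}. A \textit{pair} consists of two labels of different sorts. A \textit{pattern} is a set $T\subseteq A\times B\times C$ together with a set of \textit{tight} pairs, each contained in a triple of $T$. A \textit{solution} is a function $m$ from the labels and the triples of $T$ to the positive rationals such that for every pair $\lambda\mu$
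\[
\sum_{t\in T:\ \lambda,\mu\in t}m(t)\leq m(\lambda)\,m(\mu),
\]
with equality if and only if the pair is tight.

Add a symbol $*$ to each sort. Let $V(T)$ consist of $T$, the triples formed by one star and a pair which is not tight, and all triples with at least two stars. This set is full. Call a probability \textit{admissible} for $T$ if it is rational, has support $V(T)$, and makes the three coordinates pairwise independent.

\begin{lemma} \label{le:pattern}
The probabilities of the labels and of the triples of $T$ under an admissible probability form a solution. Conversely, for every solution $m$ and every sufficiently small rational $\varepsilon>0$ there is an admissible probability giving each label $\lambda$ the probability $\varepsilon m(\lambda)$.
\end{lemma}

\begin{proof}
By independence, the difference between the two sides of the inequality is the probability of the triple formed by $\lambda$, $\mu$ and a star. It vanishes exactly for tight pairs.

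Conversely, give $t\in T$ the probability $\varepsilon^2m(t)$, and a triple with one star $\varepsilon^2$ times the difference for its pair. Give the triple formed by $\lambda$ and two stars what is needed to bring the total of $\lambda$ to $\varepsilon m(\lambda)$. Give $(*,*,*)$ the rest. For small $\varepsilon$ all these numbers are positive. The product rule holds for pairs of labels, and it follows for stars by taking complements.
\end{proof}

\begin{lemma} \label{le:universal}
Let $\Sigma$ be a finite system of homogeneous polynomial equations with integer coefficients, and assign a sort to each variable. Then one can compute a pattern whose labels include the variables, such that the restrictions of its solutions to the variables are exactly the positive rational solutions of $\Sigma$.
\end{lemma}

\begin{proof}
Fix a variable $h$. Each equation can be written as $P=Q$, with nonzero forms $P,Q$ of a common degree $k\geq1$ having nonnegative coefficients. Both $P/h^{k-1}$ and $Q/h^{k-1}$ are built from the variables by the operations $x+y$ and $xy/h$. With auxiliary variables we therefore need only equations $x=y$, $x+y=z$ and $xy=hz$. The last one holds if and only if there are positive $e,s$ with $xy=es$, $hz=es$ and $x,y,h,z<e$. So three gadgets suffice. In describing them we write $\lambda$ for $m(\lambda)$.

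\textit{Equality.} To link two different labels $\lambda,\lambda'$, take a new label $\mu$ whose sort differs from both their sorts. Complete $\lambda\mu$ and $\lambda'\mu$ to triples by new labels $\nu$ and $\nu'$, and make all six pairs in these triples tight. The conditions $\lambda\mu=\mu\nu=\nu\lambda$ and $\lambda'\mu=\mu\nu'=\nu'\lambda'$ say that all five labels have the same value.

\textit{Sum.} On new labels take the triples $(\alpha,\beta,\gamma_1)$ and $(\alpha,\beta,\gamma_2)$, with tight pairs $\alpha\beta$, $\alpha\gamma_1$, $\alpha\gamma_2$. The conditions are $\beta=\gamma_1+\gamma_2$ and $\alpha<\beta$. Link $\gamma_1,\gamma_2,\beta$ to $x,y,z$, and leave $\alpha$ free.

\textit{Product.} To express $xy=es$ with $x,y<e$, take on new labels the triples
\[
t_1=(\alpha,\beta_1,\gamma_2),\qquad t_2=(\alpha,\beta_1,\gamma_1),\qquad t_3=(\alpha,\beta_2,\gamma_1),
\]
with tight pairs $\beta_1\gamma_2$, $\alpha\beta_1$, $\alpha\beta_2$, $\alpha\gamma_1$. Link $\alpha,\beta_1,\gamma_2$ to $e,x,y$. Link $\beta_2,\gamma_1$ to auxiliary variables which are made equal to $e+s$ and $e+x$ by sum gadgets. The first three tight pairs give
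\[
t_1=xy,\qquad t_2=ex-xy,\qquad t_3=e(e+s).
\]
The fourth says $t_2+t_3=e(e+x)$, that is, $xy=es$. Positivity of $t_2$ says $y<e$, and the strict inequality for $\alpha\gamma_2$ says $x<e$. The strict inequalities for $\beta_1\gamma_1$ and $\beta_2\gamma_1$ hold automatically.

No pair occurs in triples of two different gadgets. So the union of the gadgets imposes just these conditions.
\end{proof}

\subsection{Non-Distributive Lattices}

\begin{theorem} \label{th:h10q}
Let $D$ be a finite modular cube-free lattice which is not distributive. From a polynomial $F$ with integer coefficients one can compute a finite commutative Boolean information algebra over $D$ which has a faithful Boolean set representation on a finite universe if and only if $F$ has a rational zero.
\end{theorem}

\begin{proof}
Substitute $(x_i-y_i)/h$ for the variables of $F$ and clear denominators. The resulting homogeneous equation has a positive rational solution if and only if $F$ has a rational zero. Let $T$ be its pattern from Lemma \ref{le:universal}. The lattice $D$ has a sublattice $M_3$. Regard $V=V(T)$ as a system over it, and take the algebra $\Psi(\widehat V)=2^{\widehat V}$ of Section \ref{subsec:comm}.

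If $F$ has a rational zero, there is an admissible probability by Lemma \ref{le:pattern}. Since $\rho$ preserves meets, its product with the uniform distribution on $\{0,1\}^D$ makes $\widehat V$ a rational probability system. Theorem \ref{th:prob} gives the representation.

Conversely, a representation on a finite universe gives a rational probability system with a block map onto $\widehat V$. Condition on one of its $o$-blocks, and pass to the first factor $V$. The block is mapped onto $V$. The three coordinates are functions of the $a$-, $b$- and $c$-block respectively, so by (\ref{eq:indep}) they are pairwise independent. We obtain an admissible probability, hence a solution of $T$ and a rational zero of $F$.
\end{proof}

By \cite{openai26,bb26}, no algorithm decides whether a polynomial with integer coefficients has a rational zero. Hence $\mathrm{Fin}(D)$ is undecidable for each of these lattices. By Theorems \ref{th:faithful} and \ref{th:comm}, every instance nevertheless has a faithful Boolean representation on some universe.

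\subsection{A Lattice with Ten Elements}

Over a slightly larger lattice, finiteness of the universe can itself force numbers to be integers. Let $L$ be the grid $\{0,1,2\}^2$, with elements written $ij$, together with one more element $c$ such that $11\prec c\prec22$. It is a lattice of subspaces: for a basis $e_1,e_2,f_1,f_2$, let $ij$ be spanned by the first $i$ vectors $e$ and the first $j$ vectors $f$, and $c$ by $e_1,f_1,e_2+f_2$. So $L$ is modular. It is cube-free, because the grid is cube-free and $c$ is neither a proper join nor a proper meet. Its incomparable pairs are the following:
\begin{equation} \label{eq:pairs}
\begin{array}{ll}
10\text{ or }20\text{ with }01\text{ or }02, & \text{with meet }00,\\
20\text{ with }11,\ 12\text{ or }c, & \text{with meet }10,\\
02\text{ with }11,\ 21\text{ or }c, & \text{with meet }01,\\
\text{any two of }21,\ 12,\ c, & \text{with meet }11.
\end{array}
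\end{equation}
The proof below uses only Matiyasevich's theorem \cite{mat70}: no algorithm decides whether a polynomial with integer coefficients has a zero in positive integers.

\begin{theorem} \label{th:ten}
$\mathrm{Fin}(L)$ is undecidable.
\end{theorem}

\begin{proof}
Let $F$ have $n$ variables. For positive rational vectors $s=(s_0,\ldots,s_{2n})$ and $t=(t_0,\ldots,t_{2n})$ write $s\to t$ if $t_l=s_l$ for $0\leq l\leq n$, if $F(s_1/s_0,\ldots,s_n/s_0)=0$, and if for $1\leq l\leq n$
\[
(t_{n+l}-s_{n+l}-s_0)\bigl((s_{n+l}-s_l)^2+(t_{n+l}-s_0)^2\bigr)=0 .
\]
After clearing denominators this is a homogeneous system. Along a cycle of $\to$ the entries $s_0,\ldots,s_n$ are constant, and we may scale to $s_0=1$. In each step the counter $s_{n+l}$ either increases by $1$ or jumps from $s_l$ to $1$. It must jump somewhere on the cycle, and from one jump to the next it runs through $1,2,\ldots,s_l$. So $s_l$ is an integer. Conversely, a zero of $F$ in positive integers gives a cycle by running such counters. Thus $\to$ has a cycle if and only if $F$ has a zero in positive integers.

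Give the variables $s_l$ the sort $A$ and the variables $t_l$ the sort $B$. Let $T_1$ and $T_2$ be the patterns for $s=t$ and for $s\to t$, with disjoint auxiliary labels, and let $T_0$ be the empty pattern. Regard all three as patterns on the union of the labels. A label which occurs in no triple of a pattern may take any positive value in its solutions. Put
\[
W=\{(k,\alpha,\beta,\gamma):k\in\{0,1,2\},\ (\alpha,\beta,\gamma)\in V(T_k)\}.
\]
Each domain partitions $W$ by the entries shown in the following table. The last row defines a system $\Omega$ used below.
\[
\begin{array}{c|cccccccccc}
 &00&10&01&20&02&11&21&12&c&22\\ \hline
W&-&-&-&\alpha&\beta&k&k,\alpha&k,\beta&k,\gamma&\text{all}\\
\Omega&-&i&j&i,\alpha&j,\beta&i,j&i,j,\alpha&i,j,\beta&i,j,\gamma&\text{all}
\end{array}
\]
Since each $V(T_k)$ is full, (\ref{eq:pairs}) shows that $W$ is commutative. Our instance is the power set of $\widehat W=W\times\{0,1\}^L$. The second factor can be added to a block map, with the uniform distribution, or dropped from it. So by Theorem \ref{th:prob} the instance is positive if and only if some rational probability system has a block map onto $W$. We show that this happens if and only if $\to$ has a cycle.

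Suppose there is such a system. For a $10$-block $I$ let $s(I)$ be the vector of conditional probabilities, given $I$, that $\alpha$ is the label $s_l$. For a $01$-block $J$ define $t(J)$ from $\beta$ in the same way. A $11$-block $Z\subseteq I\cap J$ is mapped onto $\{k\}\times V(T_k)$ for some $k$, which we call its type. The law of $(\alpha,\beta,\gamma)$ given $Z$ is admissible for $T_k$. Since $20$ and $11$ are independent given $10$, the law of $\alpha$ given $Z$ is its law given $I$. The same holds for $\beta$ and $J$. So type $1$ implies $s(I)=t(J)$, and type $2$ implies $s(I)\to t(J)$. Every $I$ and every $J$ is mapped onto $W$, and so contains $11$-blocks of all types. Hence for each $I$ there are $J$ and $I'$ with $s(I)\to t(J)=s(I')$. As there are finitely many blocks, $\to$ has a cycle.

Conversely, let $s^{(i)}$, $i\in\mathbb{Z}_r$, be a cycle. By repeating it we may assume $r\geq3$. Let $k(i,j)$ be $1$ if $j=i$, be $2$ if $j=i+1$, and be $0$ otherwise. For each $i$, extend $(s^{(i)},s^{(i)})$ to a solution of $T_1$ and $(s^{(i)},s^{(i+1)})$ to a solution of $T_2$, each on its own labels. Attach these solutions to the pairs $(i,i)$ and $(i,i+1)$. The two solutions with first index $i$ together assign values $m_i$ to all labels in $A$. The two with second index $j$ assign values $m'_j$ to all labels in $B$. For all $i,j$, the pattern $T_{k(i,j)}$ has a solution extending $m_i$ and $m'_j$.

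Lemma \ref{le:pattern}, with a common $\varepsilon$, now gives admissible probabilities $p_{ij}$ on $V(T_{k(i,j)})$. Their first marginal depends only on $i$, and their second only on $j$. Let $\Omega$ consist of the tuples $(i,j,\alpha,\beta,\gamma)$ with $(\alpha,\beta,\gamma)\in V(T_{k(i,j)})$, with probability $p_{ij}(\alpha,\beta,\gamma)/r^2$. Then $(i,\alpha)$ is independent of $(j,\beta)$. Given $i$, the entry $\alpha$ is independent of $(j,\beta)$ and also of $(j,\gamma)$, and symmetrically for $\beta$ given $j$. Given $(i,j)$, the entries $\alpha,\beta,\gamma$ are pairwise independent. By (\ref{eq:pairs}), $\Omega$ is a rational probability system. Replacing $(i,j)$ by $k(i,j)$ is a block map onto $W$, since all three types occur for each $i$ and for each $j$.
\end{proof}

In particular, no computable function of the size of a positive instance of $\mathrm{Fin}(L)$ bounds the size of its smallest universe. Otherwise a search through all universes up to that size would decide the problem.

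\section{Conclusion}

Every information algebra can be represented by sets, but its conditional independence relation cannot always be represented with it. For finite commutative algebras, the finite lattices of domains fall into three classes.
\begin{enumerate}
\item If the lattice is distributive and cube-free, a faithful representation on a finite universe always exists.
\item If it is modular and cube-free but not distributive, a faithful representation always exists. It can be finite exactly if there is a rational probability model, and for Boolean representations this question is undecidable.
\item Over every other lattice, some algebra has no faithful representation at all.
\end{enumerate}
Undecidability throughout the second class rests on the solution of Hilbert's tenth problem over $\mathbb{Q}$. For the lattice $L$ it does not.

Our reductions use the preservation of complements, which lets us add the probabilities of atoms. We do not know whether finite representability over the second class remains undecidable when only combination and extraction have to be preserved. Nor have we treated finite universes for algebras which satisfy weak union without being commutative. Theorem \ref{th:faithful} represents them over modular cube-free lattices, but a counterpart of Theorem \ref{th:prob} would need a version of Lemma \ref{le:net} in which only some pairs of partitions are independent.

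\end{document}
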